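\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem}

\spnewtheorem{algo}[theorem]{Algorithm}{\bfseries}{\rmfamily}
\newcommand\Act{\mathsf{Act}}
\newcommand\T{\mathcal{T}}
\newcommand\Lang{\mathcal{L}}
\newcommand\Red{\mathcal{R}}
\newcommand\F{\mathcal{F}}
\newcommand\ind[2]{\langle #1 : #2\rangle}
\newcommand\D{\mathrel{D}}

\begin{document}
\title{On Checking Soundness of Natural Reductions:\\
A Short Proof for Programs without Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Checking Soundness of Natural Reductions}
\institute{}
\maketitle

\begin{abstract}
A \emph{natural reduction} restricts the interleavings of a parameterized
concurrent program by means of atomic blocks and global rendezvous points.
Enea, Farzan and Klumpp showed that, if the original program has no
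synchronization, soundness of such a reduction wrt.\ a given
(semi-)commutativity relation is decidable in polynomial time.
We give a short, self-contained proof of this theorem. One topological sort
handles blocks and rendezvous points together, and the resulting test can be
run in quadratic time. For programs with locks, we derive their
\textsc{coNP}-hardness results for one block and for one rendezvous point from
a single reduction from satisfiability.
\end{abstract}

\section{Introduction}

A \emph{reduction} of a concurrent program retains only some of its
interleavings. It is \emph{sound} if every interleaving can be turned into a
retained one by swapping commuting actions, in which case postconditions may be
verified on the reduction alone. Lipton's rule~\cite{lipton} is the classical
sufficient condition for soundness.

Enea, Farzan and Klumpp~\cite{efk} study the exact decision problem for
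\emph{parameterized} programs, in which any number of threads run one template.
Their \emph{natural reductions} are built from two constructs:
\begin{itemize}
\item \emph{Atomic blocks}, which other threads may not interrupt. There may be
  any number of them, and their bodies may branch and loop.
\item \emph{Sync-points}, global rendezvous points that all threads still
  running must pass together.
\end{itemize}
Their main theorem~\cite[Theorem~4.13]{efk} states that, for programs with no
synchronization of their own, soundness is decidable in polynomial time. The
commutativity relation is part of the input and need not be symmetric.

The proof in~\cite{efk} has three parts. For blocks, it pushes foreign actions
out one at a time, by nested inductions and a four-way case analysis over an
infinite extended alphabet, and then tests the resulting criterion on the
strongly connected components of the block bodies. Sync-points receive a
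separate argument. The two are then composed by lifting commutativity to block
symbols.

In this paper, we prove the same theorem (Theorem~\ref{thm:main}) by one
argument, borrowed from the theory of
serializability~\cite{bhg,papadimitriou,shasha-snir}. We cut an interleaving
into transactions and draw the ordering constraints between them. If this graph
is acyclic, we sort it. If it has a cycle, then time cannot advance all the way
round, so the cycle leaves some transaction at an earlier event than the one at
which it enters. That pattern can be detected in the template by graph
reachability. The two obstacles to soundness that we test for are those
of~\cite{efk}. Our contribution is the short joint proof that there are no
others (Proposition~\ref{prop:main}), together with a more direct test.

Section~\ref{sec:locks}, which the main theorem does not need, gives a direct
proof of the \textsc{coNP}-hardness results of~\cite{efk} for locks. We do not
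revisit their lower bound for general synchronization mechanisms. From
\cite{efk}, our proofs use only the definitions.

\section{Parameterized Programs and Reductions}

\subsection{Parameterized Programs}

A \emph{control flow graph} is a finite directed graph with an initial location
and a different exit location. Its edges are labelled by \emph{actions} from a
set $\Act$ or by synchronization operations. As in~\cite{efk}, every location
lies on a path from the initial to the exit location, and no action labels two
edges. The labels of such paths in a graph $G$ form the set $\T(G)$ of
\emph{traces}.

A \emph{parameterized program} $P$ has a control flow graph $G$ as its thread
template. We write $\ind{w}{i}$ for the word $w$ executed by thread
$i\in\mathbb N$. An \emph{interleaving of $G$} is a shuffle of finitely many
words $\ind{w_i}{i}$, with distinct $i$ and \emph{thread traces} $w_i\in\T(G)$.
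Until Section~\ref{sec:locks}, $P$ is \emph{without synchronization}: all labels
of $G$ are actions, and the language $\Lang(P)$ consists of all interleavings
of~$G$.

\subsection{Reductions}

A \emph{commutativity relation} $I$ is any binary relation on the actions of
$G$. We denote its complement by $D$. The \emph{covering preorder}
$\sqsubseteq_I$ is generated by the swaps
\[
  \rho\,\ind{a}{i}\ind{b}{j}\,\sigma \;\sqsubseteq_I\;
  \rho\,\ind{b}{j}\ind{a}{i}\,\sigma
  \qquad\text{for } (a,b)\in I,\ i\neq j .
\]
If $\tau\sqsubseteq_I\tau'$, we say that $\tau'$ \emph{covers} $\tau$.

An \emph{event} is an occurrence of an action, identified by its thread and its
position in the thread trace. A \emph{conflict} of $\tau$ is a pair $(e,f)$ of
events of different threads such that $e$ precedes $f$ in $\tau$ and their
actions, in this order, form a pair in $D$. The following fact is standard for
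semi-commutations~\cite{clerbout}.

\begin{lemma}\label{lem:cover}
$\tau'$ covers $\tau$ if and only if both have the same thread traces and $e$
precedes $f$ in $\tau'$ for every conflict $(e,f)$ of $\tau$.
\end{lemma}
\begin{proof}
No swap changes a thread trace or reverses a conflict. Conversely, bubble-sort
$\tau$ into $\tau'$. Each swap exchanges two events that are still in their
order from $\tau$ and have the opposite order in $\tau'$. They therefore belong
to different threads and do not form a conflict, so the swap is allowed. \qed
\end{proof}

\section{Natural Reductions}

\subsection{Atomic Blocks and Sync-Points}

\begin{definition}[\cite{efk}]
A \emph{natural reduction specification} $(\F,H)$ for $P$ consists of the
following.
\begin{itemize}
\item An \emph{atomic fusion} $\F=(G',(\beta_1,G_1),\dots,(\beta_k,G_k))$.
  Here $G',G_1,\dots,G_k$ are control flow graphs, and the \emph{block symbols}
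  $\beta_j$ are distinct actions of $G'$. The \emph{bodies} $G_j$ contain no
  block symbols or synchronization operations. The template $G$ is $G'$ with
  each $G_j$ substituted for the edge $\beta_j$: its traces arise from those of
  $G'$ by \emph{expanding} each occurrence of a $\beta_j$ into a trace of~$G_j$.
\item A \emph{sync-point instrumentation} $H$. This is a control flow graph
  that may also use the synchronization operation $\bullet$, such that erasing
  $\bullet$ is a bijection from $\T(H)$ to $\T(G')$.
\end{itemize}
\end{definition}
As no action labels two edges of $G$, the graphs $G',G_1,\dots,G_k$ share no
actions.

For a finite set $T$ of threads, the \emph{rendezvous} $\ind{\bullet}{T}$ lists
$\ind{\bullet}{i}$ once for each $i\in T$. An interleaving of $H$ is
\emph{synchronized} if it has the form
\begin{equation}\label{eq:sync}
  \tau_0\,\ind{\bullet}{T_1}\,\tau_1\cdots\ind{\bullet}{T_q}\,\tau_q ,
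  \qquad T_0\supseteq T_1\supseteq\dots\supseteq T_q ,
\end{equation}
where $\tau_p$ contains no $\bullet$ and involves only threads in $T_p$. This is
the inductive definition of~\cite[Sect.~3.2]{efk}, unrolled.

\begin{definition}[\cite{efk}]
The \emph{reduced language} $\Red\subseteq\Lang(P)$ is obtained from the
synchronized interleavings of $H$ by erasing $\bullet$ and expanding the block
symbols in place. The specification is \emph{sound} (wrt.\ $I$) if every member
of $\Lang(P)$ is covered by a member of $\Red$.
\end{definition}

\subsection{Transactions and Phases}

Each $w\in\T(G)$ is an expansion of some $v\in\T(G')$, and so splits into one
factor for each letter of $v$. We call these factors \emph{transactions}. A
transaction is either one execution of a body or a single action outside the
blocks.

The factorization is unique. Indeed, consecutive actions $a,b$ of $w$ lie in one
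transaction exactly when they belong to the same body and, in that body, the
edge $a$ ends where the edge $b$ starts. (Between two executions of a body, $a$
ends at its exit and $b$ starts at its initial location, and these differ.)
Thus $w$ determines $v$, and hence a unique trace $\hat w\in\T(H)$. The
\emph{phase} of a transaction, and of its events, is the number of $\bullet$
before the corresponding letter of $\hat w$. Transactions and phases depend only
on the thread traces, so swaps do not affect them.

\begin{lemma}\label{lem:reduced}
An interleaving $\tau\in\Lang(P)$ belongs to $\Red$ if and only if each
transaction is contiguous in $\tau$ and phases never decrease along $\tau$.
\end{lemma}
\begin{proof}
In \eqref{eq:sync}, a thread acting in $\tau_p$ has attended exactly $p$
rendezvous. So $\tau_p$ expands into contiguous transactions of phase $p$.

Conversely, let $T_p$ be the set of threads of $\tau$ whose trace $w$ has at
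least $p$ sync-points in $\hat w$. Contract each transaction to its letter, and
let $\tau_p$ be the possibly empty segment of phase $p$. Then \eqref{eq:sync},
continued as long as $T_p\neq\emptyset$, is a synchronized interleaving of the
traces $\hat w$, and it yields $\tau$. \qed
\end{proof}

\section{Deciding the Soundness Problem}

We fix a program $P$ without synchronization, a relation $I$ and a specification
$(\F,H)$. Section~\ref{sec:char} characterizes soundness, and
Section~\ref{sec:algo} turns the characterization into an algorithm.

\subsection{Characterizing Soundness of Natural Reductions}\label{sec:char}

For actions $a,b$ of $G$, we write
\begin{itemize}
\item $a\prec b$ if, in some trace of $G$, an occurrence of $a$ strictly
  precedes an occurrence of $b$ within one transaction;
\item $a\unlhd b$ if, in some trace of $G$, $a$ occurs in a transaction and $b$
  occurs in the same or a later transaction;
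\item $\Phi(a)$ for the set of phases in which $a$ occurs in traces of $G$.
\end{itemize}

\begin{definition}
A \emph{block obstacle} is a chain of actions
\begin{equation}\label{eq:chain}
  b_0 \D a_1 \unlhd b_1 \D a_2 \unlhd \cdots \D a_m \unlhd b_m \D a_0
  \qquad\text{with } m\ge 1 \text{ and } b_0\prec a_0 .
\end{equation}
A \emph{phase obstacle} is a pair $(a,b)\in D$ such that $p>q$ for some
$p\in\Phi(a)$ and $q\in\Phi(b)$.
\end{definition}

\begin{example}
Following~\cite[Sect.~5]{efk}, let $\T(G)=\{a,\,b_1b_2,\,c\}$, make $b_1b_2$ a
block, and let $D=\{(a,b_2),(b_1,c)\}$. A block obstacle would have to start at
$b_1$, but the only chain from there gets stuck at $c$. Adding $(b_1,b_2)$ to
$D$ creates the obstacle $b_1\D b_2\unlhd b_1\D b_2$.
\end{example}

\begin{proposition}\label{prop:main}
A natural reduction specification for a program without synchronization is sound
if and only if it has no block obstacle and no phase obstacle.
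\end{proposition}
\begin{proof}
We write $[e]$ for the transaction of an event $e$, and read indices modulo
$m+1$.

\smallskip\noindent\textbf{An obstacle implies unsoundness.}
Given a phase obstacle, let one thread run a whole trace with $a$ in phase $p$,
and then let another run a whole trace with $b$ in phase $q$. These two events
form a conflict, so the phase decreases somewhere in every covering
interleaving. By Lemma~\ref{lem:reduced}, none of these lies in $\Red$.

Given a block obstacle, choose traces $w_0,\dots,w_m$ that witness
$b_0\prec a_0$ and $a_r\unlhd b_r$ for $r\geq 1$. Let $f_r$ and $e_r$ be the
witnessing occurrences of $a_r$ and $b_r$ in $w_r$. Cut $w_0=uv$ between $e_0$
and $f_0$, and consider
\[
  \ind{u}{0}\,\ind{w_1}{1}\cdots\ind{w_m}{m}\,\ind{v}{0}\;\in\;\Lang(P).
\]
Each $(e_r,f_{r+1})$ is a conflict. By Lemmas~\ref{lem:cover}
and~\ref{lem:reduced}, a covering member of $\Red$ would list its transactions
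in an order with
\[
  [e_0]<[f_1]\le[e_1]<\dots<[f_m]\le[e_m]<[f_0]=[e_0],
\]
which is impossible.

\smallskip\noindent\textbf{No obstacle implies soundness.}
Let $\tau\in\Lang(P)$, and form a directed graph on its transactions. Draw a
\emph{thread edge} from each transaction to the next one of the same thread, and
a \emph{conflict edge} $[e]\to[f]$ for each conflict $(e,f)$ of $\tau$.

Suppose that the graph has a cycle. Thread edges alone form no cycle, and a
conflict edge changes the thread, so the cycle has at least two conflict edges.
Let $(e_0,f_1),(e_1,f_2),\dots,(e_m,f_0)$ be their conflicts in cyclic order, and
let $a_r$ and $b_r$ be the actions of $f_r$ and $e_r$. Then $b_r\D a_{r+1}$.
Since the cycle passes from $[f_r]$ to $[e_r]$ by zero or more thread edges,
also $a_r\unlhd b_r$.

In $\tau$, each $e_r$ strictly precedes $f_{r+1}$. Positions in $\tau$ cannot
increase all the way round the cycle, so some $e_r$ strictly precedes $f_r$.
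Rotate the indices so that $r=0$. The two events belong to one thread, and
$[f_0]$ is no later than $[e_0]$, so they lie in the same transaction. Hence
$b_0\prec a_0$, and we have found a block obstacle.

The graph is therefore acyclic. Moreover, no edge decreases the phase: for thread
edges this is clear, and a conflict edge that did so would give a phase
obstacle. List the transactions by increasing phase, and in topological order
within each phase. This list respects every edge, so its concatenation covers
$\tau$ by Lemma~\ref{lem:cover}. It belongs to $\Red$ by
Lemma~\ref{lem:reduced}. \qed
\end{proof}

\subsection{Deciding Soundness of Natural Reductions}\label{sec:algo}

Let $n$ be the total number of locations and edges of the input graphs. We say
that $b$ \emph{follows} $a$ in a control flow graph if there is a possibly empty
path from the end of the edge $a$ to the start of the edge $b$.

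\begin{algo}\label{algo:main}
On input $G$, $I$ and $(\F,H)$:
\begin{enumerate}[label={Step~\arabic*:},leftmargin=*]
\item Set $a\prec b$ if $b$ follows $a$ in some body. Set $a\unlhd b$ if $a=b$,
  or $b$ follows $a$ in $G$, or $b\prec a$.
\item Compute $D\circ({\unlhd}\circ D)^+$, composing from left to right. Report
  ``unsound'' if this relation meets $\prec$.
\item Search the product of $H$ with a counter in $\{0,\dots,n\}$ that counts
  sync-points and stays at $n$ once it gets there, starting from the initial
  location and $0$. Let $\Phi_n(a)$ be the set of counter values reached at the
  start of the edge labelled by $a$, or by the symbol of the block containing
  $a$. Report ``unsound'' if $\max\Phi_n(a)>\min\Phi_n(b)$ for some
  $(a,b)\in D$.
\end{enumerate}
If neither test succeeds, report ``sound''.
\end{algo}

\begin{theorem}\label{thm:main}
Given a parameterized program without synchronization, a commutativity relation
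(not necessarily symmetric) and a natural reduction specification, one can
decide in polynomial time whether the specification is sound.
\end{theorem}
\begin{proof}
Every path in a control flow graph extends to a trace, and every trace of a body
occurs as a transaction. So Step~1 computes $\prec$. It also computes $\unlhd$,
since in a witness for $a\unlhd b$ the occurrence of $b$ equals that of $a$,
comes after it, or comes before it in the same transaction. Step~2 thus detects
exactly the block obstacles.

For the same reasons, $\Phi_n(a)=\{\min(p,n)\mid p\in\Phi(a)\}$. The least phase
of an action is attained on a simple path of $H$, so it is smaller than $n$.
Truncation at $n$ therefore does not affect the comparison in Step~3, which
detects exactly the phase obstacles.

By Proposition~\ref{prop:main}, Algorithm~\ref{algo:main} is correct. It consists
of graph searches, relational compositions and a transitive closure, all of
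polynomial size. \qed
\end{proof}

\begin{remark}
Time $O(n^2)$ suffices. This is clear for Steps~1 and~3. For Step~2, take nodes
$a^{\mathsf{in}},a^{\mathsf{out}}$ for each action, with arcs
$a^{\mathsf{out}}\to b^{\mathsf{in}}$ for $a\D b$ and
$a^{\mathsf{in}}\to b^{\mathsf{out}}$ for $a\unlhd b$. If $b_0\prec a_0$, then
$a_0^{\mathsf{in}}\to b_0^{\mathsf{out}}$ is an arc, and a chain
\eqref{eq:chain} exists exactly when this arc lies on a cycle (go round twice to
ensure $m\geq 1$). One computation of strongly connected components, which is
linear in the size of this graph~\cite{tarjan}, settles this for all pairs.
\end{remark}

\section{Reduction Soundness in the Presence of Locks}\label{sec:locks}

Now let templates also use operations $\mathtt{acq}(m)$ and $\mathtt{rel}(m)$.
All locks $m$ are initially free. A lock can be acquired only when free and
released only by its holder, and a thread may terminate while holding locks.
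Both $\Lang(P)$ and $\Red$ are formed from the interleavings that obey these
rules, with the lock operations erased afterwards. The two statements below are
obtained in~\cite[Sect.~6]{efk} by separate reductions from a coverability
problem. One program serves for both.

\begin{theorem}
For programs with locks, soundness is \textsc{coNP}-hard, both for
specifications with one atomic block and no sync-point, and for specifications
with one sync-point and no atomic block.
\end{theorem}
\begin{proof}
Given a CNF formula $\varphi$ with nonempty clauses, take a lock $m_l$ for each
literal $l$. The template has two branches.
\begin{itemize}
\item A \emph{chooser} acquires, for each variable $x$, one of $m_x$ and
  $m_{\neg x}$. It then executes $b_1b_2$ and terminates, keeping its locks.
\item A \emph{checker} executes $a$. Then, for each clause, it picks a literal
  $l$ of the clause and executes $\mathtt{acq}(m_l)\,\mathtt{rel}(m_l)$.
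\end{itemize}
Each alternative of these lock choices begins with a fresh action, so that a
trace is determined by its actions, as \cite[Definition~3.4]{efk} requires. Let
$D=\{(b_1,a),(a,b_2)\}$. The first specification makes $b_1b_2$ a block, and the
second puts $\bullet$ just before $b_1$. We show that each is sound exactly when
$\varphi$ is unsatisfiable.

Given a satisfying assignment, let a chooser lock the false literals, and let a
checker run to completion between $b_1$ and $b_2$. Every covering interleaving
has $a$ between $b_1$ and $b_2$. This violates the block. It also violates the
sync-point, since the checker attends no rendezvous and so cannot act after one.

Now let $\varphi$ be unsatisfiable and $\tau\in\Lang(P)$. No $a$ occurs after a
$b_1$ in $\tau$. Otherwise that checker would find, in every clause, a literal
not locked by that chooser, and these literals would satisfy $\varphi$. Hence
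every conflict of $\tau$ consists of an $a$ followed by a $b_2$. Move all
occurrences of $b_1,b_2$ to the end, one chooser after another. This preserves
the thread traces, the conflicts and the order of the lock operations, so the
result lies in $\Lang(P)$ and covers $\tau$. Its blocks are contiguous, and a
rendezvous of all choosers can be placed before the first $b_1$. So it belongs
to both reduced languages. \qed
\end{proof}

\section{Related Work}

The model and both theorems are due to Enea, Farzan and Klumpp~\cite{efk}, and we
know of no other proof of their main theorem. Our relation $\unlhd$ is their
$\mathsf{po}\cup\mathsf{at}$. The two obstacles are the conditions of their
Propositions~4.3 and~4.8, and the counterexamples in the first half of
Proposition~\ref{prop:main} are essentially theirs, as is the comparison of least
and greatest phases. The second half of Proposition~\ref{prop:main} replaces
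their rearrangement argument and the composition step of their Section~4.3.

The tools in that second half are classical. Serializing an execution by sorting
its acyclic conflict graph is the basic theorem of concurrency
control~\cite{bhg,papadimitriou}. Shasha and Snir~\cite{shasha-snir} analyse
programs statically through cycles of program order and conflicts, also in the
presence of atomic blocks. Counterexamples in which one transaction is cut in two
and others run in the gap are the \emph{split schedules} of Ketsman et
al.~\cite{ketsman}, which Vandevoort et al.~\cite{vandevoort} adapt to
transaction templates. These works concern conflicts between reads and writes.
Beillahi et al.~\cite{beillahi} use a graph of failures to commute as a
sufficient test for robustness against snapshot isolation. Sorting an execution
by phases goes back to the communication-closed layers of Elrad and
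Francez~\cite{elrad}.

\section{Conclusion}

For parameterized programs without synchronization, we have shown that the
soundness of natural reductions comes down to the acyclicity of serialization
graphs and a comparison of phases. Any obstacle in the template can be realized
by giving each of its links a fresh thread. If there is no obstacle, every
interleaving can be sorted into the reduced language. It is the first of these
two directions that needs threads to be freely schedulable. Finding locking
disciplines under which realizable obstacles are still easy to recognize would
be a step towards the polynomial-time extensions asked for in~\cite{efk}.

\end{document}
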